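# On the Limits of the Duality Between Sharpness-Aware Minimization and Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2024) prove in a linear model that Sharpness-Aware Minimization (SAM), like Adversarial Training (AT), shifts weight toward robust features, and they expect the same of deep networks. We construct tasks with label noise on which SAM does the opposite. Our results concern the population logistic loss with exact inner maximization.

We first consider ReLU networks with a bias only in the first layer. Let the robust features have a density on the sphere, and let one further coordinate hold an arbitrarily faint copy of the class. At every radius at which the per-example SAM loss can beat random guessing, **every** minimizer gives the robust features **zero** weight in all neurons that fire. For a faint enough copy and small weight decay, SAM has optimal clean accuracy and robust accuracy exactly 0, even on a task where standard training is robust.

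Next, for each depth, radius $\rho\le1$ and batch size, we give a task on which the excess SAM loss of every such network is at least a constant times its robust accuracy, up to a prescribed error. With weight decay $\lambda$, a similar bound holds for any architecture whose first layer is fully connected. For small $\rho$ and $\lambda$, it follows that the input radius guaranteed by per-example SAM is of order exactly $\rho\sqrt\lambda$.

## 1 Introduction

**Adversarial Training (AT)** (Madry et al., 2018) minimizes the worst loss over a ball of inputs. **Sharpness-Aware Minimization (SAM)** (Foret et al., 2021) minimizes the worst loss over a ball of weights. Zhang et al. (2024), extending Wei et al. (2023), observed that SAM improves adversarial robustness at no cost in clean accuracy, and attributed this to a duality between the two perturbations.

In the linear model of Tsipras et al. (2019), they prove that the robust feature weight $W_R$ is larger under SAM than under standard training (ST). They also derive an exchange rate between the radii of SAM and AT. They expect these insights to extend to deep networks, and they suggest that perturbing both weights and inputs makes learning harder. This leads to two questions:

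**(1) Does SAM favor robust features in deep networks, or at least do no harm?**

**(2) Are the two kinds of robustness always compatible, and how much input robustness does SAM guarantee?**

The answer to **(1)** is no. Table 1 shows a task whose robust features are linearly separable with constant margin. ST learns them, while SAM discards them in favor of a feature of arbitrarily small size $\eta$.

*Table 1. Global minimizers on the cap task of Section 4.1, for a fixed ReLU network of width at least 3, small $\eta$, and sufficiently small weight decay $\lambda$. The best possible accuracy is $p$. See Theorems 4.2 and 4.3.*

| Method | Clean accuracy | Robust accuracy at radius $2\eta$ |
|---|---|---|
| ST | $p-O(\lambda)$ | $p-O(\lambda)$ |
| AT (radius $1/4$) | $p-O(\lambda)$ | $p-O(\lambda)$ |
| Per-example SAM (any nontrivial radius) | $p$ | **0** |

For **(2)**, we give tasks on which either kind of robustness can be achieved, but not both. This bound holds for all weights, so it does not depend on the optimizer.

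Our contributions are as follows. All concern population objectives on tasks with label noise and one noiseless non-robust feature.

1. For ReLU networks with a first-layer bias only, and robust features with any density on the sphere, every minimizer of the per-example SAM loss has $W_R=0$. This holds at every depth, width and nontrivial radius (Theorem 4.3).

2. For every batch size, we construct a task on which a small SAM loss excludes robust accuracy. For the same networks, no bound on width or norm is needed. With a norm term, the result covers every architecture with a fully connected first layer (Theorem 4.4).

3. For small $\rho$ and $\lambda$, the worst-case exchange rate of per-example SAM is $\epsilon\asymp\rho\sqrt\lambda$. It is attained on a task where ST keeps a radius independent of $\lambda$ (Theorem 4.5).

## 2 Background and Related Work

### 2.1 Sharpness-Aware Minimization (SAM)

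The SAM objective depends on the number $m$ of examples that share a perturbation (Foret et al., 2021; Andriushchenko and Flammarion, 2022). The objective written in Zhang et al. (2024, Eq. 1) has $m=1$.

The closest structural result is due to Wen et al. (2023). For the ReLU class that we use, they minimize the Hessian trace over interpolants of a finite sample. They find both memorizing and generalizing networks among the flattest ones. Our Lemma A.1 is a finite-radius version of their gradient lower bound, and Mulayoff and Michaeli (2020) have related results for linear networks. Vardhan et al. (2026) study the generalization of flattest two-layer interpolants. Gatmiry et al. (2024) prove that sharpness minimization yields a single repeated feature in certain two-layer networks.

Two other feature preferences are related to ours. Moon et al. (2026) show that SAM trajectories in diagonal linear networks can favor small coordinates. Chidambaram and Ge (2025) show that label smoothing favors features of low variance. In our tasks ST and SAM see the same noisy labels, so the difference between them comes from the weight perturbation.

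### 2.2 Adversarial Robustness and Flatness

An input perturbation can be simulated by a perturbation of the first layer. Arguments of this kind give robustness bounds that involve weight norms, Jacobians or Lipschitz constants (Ma and Ying, 2021; Yoo and Yoon, 2025; Walter et al., 2025).

On the negative side, Walter et al. (2025) find that flatness gives only local guarantees. Yamada et al. (2021) show that AT sharpens the loss in linear logistic regression. Crawford et al. (2026) report experiments in which SAM does not make the learned features more robust. To our knowledge, no earlier theorem shows that all SAM solutions of a deep network are non-robust while all ST solutions are robust, or that a small SAM loss rules out robustness.

Our constructions borrow three devices. Appending a faint copy of the class follows Bubeck et al. (2019) and Nakkiran (2019). Pairing a linear feature with slabs follows Shah et al. (2020). Coupling perturbed inputs of opposite classes follows Tsipras et al. (2019) and Tramèr and Boneh (2019), the latter of whom prove that two types of *input* perturbation can be mutually exclusive.

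## 3 Intuitive Understanding

Consider a layer $z=Wx$. An input perturbation changes $z$ by $W\delta$, which grows with $W$. A weight perturbation changes it by $\Delta x$, which does not depend on $W$. SAM therefore charges nothing for amplifying a faint feature.

SAM does charge for variation. Along its own activations, a ReLU network behaves like a product of $L$ numbers. Given the other factors, only one size of the first factor is best under perturbation. A feature of constant magnitude can supply that size on every input, and a feature of varying magnitude cannot. In the model of Zhang et al., the robust feature is the one of constant magnitude. We give that role to the non-robust feature.

For the trade-off, suppose a small weight perturbation can replace the robust features of an input by those of the other class. An input attacker reaches the same hybrid point from the other class by flipping the faint feature. The two kinds of robustness then demand opposite predictions at that point.

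## 4 Theoretical Results

### 4.1 A Binary Classification Model

**Data.** Fix $p\in(1/2,1)$. The class $s$ is uniform on $\{-1,+1\}$. The label $y$ equals $s$ with probability $p$ and $-s$ otherwise, with the flip independent of everything else. The input is
$$x=(v,\eta s),\qquad \|v\|\le1,\qquad 0<\eta\le1 .$$
We call $v$ the *robust features* and $\eta s$ the *non-robust feature*. A *task* is a law for $(v,s)$. We use three kinds.

- In a **spherical task**, $v$ given $s$ has a density on the unit sphere of $\mathbb R^d$, with $d\ge2$. An example is the **cap task**, where $v$ is uniform on the cap $\{sv_1\ge1/2\}$.
- In the **slab task**, $K$ is even, $v$ is uniform on $\{1/K,2/K,\dots,1\}$, and $s=(-1)^{Kv}$.
- In the **cube task**, $\omega$ is uniform on $\{\pm d^{-1/2}\}^d$ and independent of $s$. We set $v=(\omega,0)\in\mathbb R^{2d}$ if $s=1$, and $v=(0,\omega)$ if $s=-1$.

**Networks.** Let $\sigma(z)=z_+$. A *ReLU network* of depth $L\ge2$ and hidden width $N\ge2$ is
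$$h_0=(x,1),\qquad h_l=\sigma(W_lh_{l-1})\quad(1\le l<L),\qquad f_\theta(x)=W_Lh_{L-1}.$$
Only its first layer has a bias, unless we say otherwise. A *general network* is $f_\theta(x)=G(W_1h_0;\theta')$, where $G$ is any continuous function and $\theta=(W_1,\theta')$. Norms are Euclidean (Frobenius for matrices) unless marked. Note that $1\le\|h_0\|\le2$.

**Objectives.** With $\ell(z)=\ln(1+e^{-z})$ and independent examples $(x_i,y_i)$, let
$$\mathcal L^{AT}_\epsilon(\theta)=\mathbb E\max_{\|\delta\|\le\epsilon}\ell\big(yf_\theta(x+\delta)\big),\qquad
\mathcal L^{SAM}_{\rho,m}(\theta)=\mathbb E\max_{\|\Delta\|\le\rho}\frac1m\sum_{i=1}^m\ell\big(y_if_{\theta+\Delta}(x_i)\big),$$
and let $\mathcal L^{ST}=\mathcal L^{AT}_0$. An ST, AT or SAM *solution* is a global minimizer of the corresponding loss plus $\lambda\|\theta\|^2$, where $\lambda>0$.

The convex function $\varphi(z)=p\ell(z)+(1-p)\ell(-z)$ has its minimum $H$ at $\beta=\ln\frac p{1-p}$. Every loss above is at least $H$, and random guessing has loss $\ln2$. Put $\Gamma=\ln2-H\in(0,1)$. Throughout, $C$ denotes a constant that depends only on $p$.

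**Robustness.** The robust accuracy is
$$R_A(\epsilon)=\Pr\big[\,yf_\theta(x+\delta)>0\text{ for all }\|\delta\|\le\epsilon\,\big]\le p,$$
and $R_A(0)$ is the clean accuracy. Our only attack replaces $x$ by $x^\flat=(v,-\eta s)$. It has size $2\eta$ in every $\ell_q$ norm.

Call a first-layer neuron *live* if it is active with positive probability. We extend the **robust feature weight** to networks by
$$W_R=\frac{\|\text{weights of the live neurons on }v\|}{\|\text{weights of the live neurons on }\eta s\|}.$$

### 4.2 Standard Training (ST) and Adversarial Training (AT)

Call a task *$(\epsilon_0,D)$-solvable* if some ReLU network $\theta^\circ$ of the given shape has norm at most $D$, has zero weights on the non-robust feature, and almost surely satisfies $sf_{\theta^\circ}(x+\delta)=\beta$ for all $\|\delta\|\le\epsilon_0$. This property does not depend on $\eta$.

**Lemma 4.1.** *The following hold.*

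- *If $N\ge3$, the cap task is $(1/4,D)$-solvable with $D=D(p,L)$.*
- *If $N\ge2K$, the slab task is $(1/(3K),D)$-solvable with $D=D(p,L,K)$.*
- *If $L\ge3$ and $N\ge4d+1$, the cube task is $(1/3,D)$-solvable with $D^2=C(\sqrt d+L)$.*

**Theorem 4.2 (Standard and adversarial training).** *Consider ReLU networks, with or without later biases, on an $(\epsilon_0,D)$-solvable task. For all $\eta$ and $\lambda$, every ST solution satisfies*
$$R_A\big(\beta/(2D^L)\big)\ge p-C\lambda D^2,$$
*and every AT solution for radius $\epsilon_0$ satisfies $R_A(\epsilon_0)\ge p-C\lambda D^2$.*

Thus weight decay alone gives a radius that does not shrink with $\eta$ or $\lambda$.

### 4.3 Sharpness-Aware Minimization (SAM)

Call a radius $\rho>0$ *nontrivial* if $\inf_\theta\mathcal L^{SAM}_{\rho,1}(\theta)<\ln2$. By Lemma A.2, every $\rho\le1/(C\sqrt L)$ is nontrivial.

**Theorem 4.3 (Sharpness-aware minimization).** *Consider any spherical task and ReLU networks of any depth $L\ge2$ and width $N\ge2$. Let $m=1$ and let $\rho$ be nontrivial.*

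*(a) For every $\eta\in(0,1]$, the loss $\mathcal L^{SAM}_{\rho,1}$ attains its minimum. Every minimizer has clean accuracy $p$ and*
$$W_R=0 .$$

*(b) If $\eta\le1/(2N)$, there is $\lambda_0>0$, depending on the task and on $p,L,N,\rho,\eta$, such that every SAM solution with $\lambda<\lambda_0$ has*
$$R_A(0)=p\qquad\text{and}\qquad R_A(2\eta)=0 .$$

Theorem 4.4 of Zhang et al. states that $W_R^{SAM}>W_R^{ST}$ in their linear model, with $\lambda=0$. Part (a) shows that this cannot extend to ReLU networks on general tasks, because SAM can give $W_R$ its smallest possible value. On the cap task, part (b) and Theorem 4.2 show that SAM can reduce the robust radius of ST by an arbitrarily large factor.

### 4.4 Relation between SAM and AT

Theorem 4.3 concerns exact minimizers with $m=1$. The next result applies to all weights and every batch size.

**Theorem 4.4 (Mutual exclusion).** *Let $m\ge1$ and $\eta\in(0,1]$. The inequalities*
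$$\mathcal L^{SAM}_{\rho,m}(\theta)-H\ \ge\ \Gamma\,R_A(2\eta)-\kappa,\tag{1}$$
$$\big(\mathcal L^{SAM}_{\rho,m}(\theta)-H\big)+\big(\mathcal L^{AT}_{2\eta}(\theta)-H\big)\ \ge\ \Gamma-\kappa\tag{2}$$
*hold for every $\theta$ in each of the following cases.*

*(a) The network is a ReLU network of depth $L$ and any width, $\rho,\kappa\in(0,1]$, and the task is the slab task with*
$$K\ge\frac{64m}{(1-p)\kappa^2}\Big(\frac{2\sqrt L}{\rho}\Big)^L .$$

*(b) The network is any general network, $\rho>0$, the task is the cube task, and*
$$\kappa=\frac{2m\|W_1\|^2}{\rho^2d}.$$

In case (a), suppose that $N\ge2K$, $2\eta\le1/(3K)$ and $\rho\sqrt L\le1$. Then the second excess loss in (2) can be made $0$ by Lemma 4.1, and the first can be made at most $C\rho\sqrt L$ by Lemma A.2. Yet their sum is never much below the excess loss $\Gamma$ of random guessing.

Any objective that maximizes over both balls therefore has excess loss at least $(\Gamma-\kappa)/2$. Zhang et al. proposed a difficulty of this kind in their discussion of Adversarial Weight Perturbation (Wu et al., 2020). Inequality (2) gives a provable instance for Euclidean weight balls.

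In case (b), weight decay absorbs the error term. If $d\ge2m/(\lambda\rho^2)$, every general network satisfies
$$\mathcal L^{SAM}_{\rho,m}(\theta)+\lambda\|\theta\|^2\ \ge\ H+\Gamma R_A(2\eta).$$

We now determine the exchange rate. Part (a) below is the known simulation argument of Section 2.2. Part (b) shows that its order cannot be improved.

**Theorem 4.5 (Exchange rate).**

*(a) On any task, every general network with $\lambda\|\theta\|^2\le1$ satisfies $\mathcal L^{AT}_{\rho\sqrt\lambda}(\theta)\le\mathcal L^{SAM}_{\rho,1}(\theta)$.*

*(b) Let $\alpha\in(0,1]$, $m\ge1$, $0<\rho\le\alpha/\sqrt L$ and $0<\lambda\le\alpha\rho^2$, and set $\eta=\alpha^{-3/2}\rho\sqrt\lambda$. Consider either*

- *ReLU networks on the slab task of Theorem 4.4(a) with $\kappa=\alpha$, or*
- *ReLU networks, with or without later biases, on the cube task with $d=\lceil2m/(\lambda\rho^2)\rceil$.*

*Every $\theta$ for which $\mathcal L^{SAM}_{\rho,m}(\theta)+\lambda\|\theta\|^2$ is within $\alpha$ of its minimum satisfies*
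$$R_A(0)\ge p-C\alpha\qquad\text{and}\qquad R_A\big(2\alpha^{-3/2}\rho\sqrt\lambda\big)\le C\alpha .$$
*If $m=1$, it also satisfies $R_A(\rho\sqrt\lambda)\ge p-C\alpha$.*

For $m=1$ and small fixed $\alpha$, robust accuracy thus falls from nearly $p$ to nearly $0$ within a constant factor of $\rho\sqrt\lambda$.

To compare the methods, fix $\alpha,\rho,L,m$, take network shapes as in Lemma 4.1, and let $\lambda\to0$. On the slab task, ST has robust accuracy $p-O(\lambda)$ at a fixed radius, while SAM fails at radius $O(\sqrt\lambda)$. On the cube task, AT has robust accuracy $p-O(\sqrt\lambda)$ at radius $1/3$, while SAM fails at radius $O(d^{-1/2})$.

The proofs are in Appendix A.

## 5 Conclusion

The duality between SAM and AT does not give a general preference for robust features. In ReLU networks, the SAM objective can remove robustness that standard training attains, and a small SAM loss can be incompatible with robust accuracy. The radius of order $\rho\sqrt\lambda$ that remains guaranteed vanishes with the weight decay.

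These are worst-case constructions, and they do not dispute the experiments of Zhang et al. We analyze objectives rather than the one-step SAM iteration, and we use label noise and a noiseless faint feature. Theorems 4.3 and 4.4(a) rely on the absence of later biases. The threshold $\lambda_0$ is not explicit, and the number of slabs is exponential in the depth.

## Appendix A: Proofs

Given $x$, an output $z$ has expected loss $\varphi(sz)$. Since $\varphi$ decreases on $(-\infty,\beta]$,
$$\varphi(z)\ge H+\Gamma\,\mathbf 1\{z\le0\}.\tag{3}$$
Hence the probability that $sf_\theta(x+\delta)\le0$ for some $\|\delta\|\le\epsilon$ is at most $(\mathcal L^{AT}_\epsilon-H)/\Gamma$. It follows that
$$R_A(\epsilon)\ge p-(\mathcal L^{AT}_\epsilon-H)/\Gamma.\tag{4}$$

For $a,t\in\mathbb R^L$ and $R=\|h_0\|$, define
$$F(a,t)=(a_1+Rt_1)_+\prod_{l=2}^{L-1}(a_l+t_l)_+\cdot(a_L+t_L).$$

**Lemma A.1.** *Let $\theta$ be a ReLU network with $f_\theta(x)\ne0$. Put $e_l=h_l/\|h_l\|$ for $0\le l<L$, and $e_L=s$. Define $a=a(x)$ by*
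$$a_1=\|h_1\|,\qquad a_l=\frac{\|h_l\|}{\|h_{l-1}\|}\quad(1<l<L),\qquad a_L=\frac{sf_\theta(x)}{\|h_{L-1}\|}.$$
*For every $t\in\mathbb R^L$, the perturbation $\Delta_l=t_le_le_{l-1}^\top$ has norm $\|t\|$ and gives $sf_{\theta+\Delta}(x)=F(a,t)$.*

*Proof.* Every $h_l$ is nonzero because $f_\theta(x)\ne0$. The first perturbed preactivation is $W_1h_0+Rt_1e_1$. It equals $(a_1+Rt_1)e_1$ on the support of $h_1$ and is nonpositive elsewhere, so the layer outputs $(a_1+Rt_1)_+e_1$.

In the same way, $\sigma((W_l+\Delta_l)e_{l-1})=(a_l+t_l)_+e_l$ for $1<l<L$. Finally, $s(W_L+\Delta_L)e_{L-1}=a_L+t_L$. Positive homogeneity gives the product. ∎

**Lemma A.2.** *Let $0<\rho\sqrt L\le\alpha\le1$. On any task, there is a ReLU network $\theta^\dagger$ such that, for all $m$,*
$$\mathcal L^{SAM}_{\rho,m}(\theta^\dagger)\le H+C\alpha,\qquad\|\theta^\dagger\|^2\le\frac{2\rho^2}{\alpha^2\eta^2}+\frac C{\rho^2}.$$
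*This remains true if the later layers have biases that are also perturbed.*

*Proof.* Use two neurons per layer and set all other parameters to zero. The first layer computes $\sigma(\pm\rho u/(\alpha\eta))$, where $u=\eta s$ is the last input coordinate. Take the middle matrices to be $I_2$ and $W_L=(1,-1)$, and then multiply $W_2$ by $\beta\alpha/\rho$.

The output is $\beta s$. Also $\|h_1\|\le1$, and $\|h_l\|=\beta$ for $1<l<L$. The norm bound follows from $L\le\rho^{-2}$.

Let a perturbation of norm at most $\rho$ have norm $t_l$ in layer $l$, so that $\sum_lt_l\le\alpha$. Let $E_l$ be the norm of the change in that layer's output. As in Neyshabur et al. (2018), the triangle inequality gives
$$E_1\le2\rho,\qquad E_l\le(\|W_l\|_{op}+t_l)E_{l-1}+t_l(\|h_{l-1}\|+1).$$
Thus $E_2\le2\sqrt2\beta\alpha+2\rho^2+2\rho\le C\alpha$, and
$$E_L\le\sqrt2\,e^\alpha\big(E_2+(\beta+1)\alpha\big)\le C\alpha.$$
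The loss bound follows because $\ell$ is 1-Lipschitz. ∎

### A.1 Proof for Lemma 4.1

Let $\operatorname{clip}(z)=\sigma(z+1)-\sigma(z-1)-\sigma(1)$, which equals $\operatorname{sign}(z)$ when $|z|\ge1$. A scalar $z$ can be passed through extra layers as the pair $(\sigma(z),\sigma(-z))$.

For the cap task, use $\beta\operatorname{clip}(4v_1)$.

For the slab task, use the function that equals $(-1)^k\beta$ within $1/(3K)$ of each $k/K$, is linear between these intervals, and is constant beyond the outermost ones. It has $2(K-1)$ breakpoints, so $2K-1$ neurons suffice.

For the cube task, write $v=(v',v'')$ and put $g(v)=(\|v'\|_1-\|v''\|_1)/\sqrt d$. This function is $\sqrt2$-Lipschitz and equals $s$ on the data. Hence $sg>1/2$ within distance $1/3$ of the data, and we use $\beta\operatorname{clip}(2g)$.

The first layer consists of the $4d$ neurons $\sigma(\pm d^{-1/4}v_i)$ and a constant neuron. The second computes $\sigma(2g\pm1)$, using weights $\pm2d^{-1/4}$ on those $4d$ neurons, and passes on the constant. These two layers have squared norm $O(\sqrt d)$, and the others have squared norm at most $CL$. ∎

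### A.2 Proof for Theorem 4.2

Comparing an ST solution with $\theta^\circ$ gives
$$\mathcal L^{ST}(\theta)+\lambda\|\theta\|^2\le H+\lambda D^2 .$$
Since $\mathcal L^{ST}\ge H$, we have $\|\theta\|\le D$, so $f_\theta$ is $D^L$-Lipschitz. The same inequality gives
$$\Pr[sf_\theta(x)\le\beta/2]\le\frac{\lambda D^2}{\varphi(\beta/2)-H}.$$
At every other input, the prediction equals $s$ throughout the ball of radius $\beta/(2D^L)$. This proves the first claim.

For an AT solution, the same comparison gives $\mathcal L^{AT}_{\epsilon_0}\le H+\lambda D^2$, and we apply (4). ∎

### A.3 Proof for Theorem 4.3

Here $R=\sqrt{2+\eta^2}$ is the same for all inputs. Let $\mathcal X$ be the support of $x$, which is compact. Given $s$, every proper affine subspace of $\mathbb R^d$ has probability zero under the law of $v$.

We have $\mathcal L^{SAM}_{\rho,1}(\theta)=\mathbb E\,\psi_\theta(x)$, where
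$$\psi_\theta(x)=p\,\ell\Big(\min_{\|\Delta\|\le\rho}sf_{\theta+\Delta}(x)\Big)+(1-p)\,\ell\Big(-\max_{\|\Delta\|\le\rho}sf_{\theta+\Delta}(x)\Big).$$
Let $F^-(a)$ and $F^+(a)$ be the minimum and maximum of $F(a,t)$ over $\|t\|\le\rho$. Put
$$\Psi(a)=p\,\ell(F^-(a))+(1-p)\,\ell(-F^+(a)),\qquad V=\inf_{a\in(0,\infty)^L}\Psi(a).$$

**Step 1: the minimum equals $V$.** If $sf_\theta(x)\le0$, then $\psi_\theta(x)\ge\ln2$ by (3). Otherwise Lemma A.1 gives $\psi_\theta(x)\ge\Psi(a(x))\ge V$. Since $\rho$ is nontrivial, $V<\ln2$. Hence $\psi_\theta\ge V$ on $\mathcal X$ for every $\theta$.

Suppose $a\in(0,\infty)^L$ and $\Psi(a)<\ln2$. Since $\Psi(a)\ge\varphi(F^-(a))$, we have $F^-(a)>0$. No factor of $F$ can then vanish on the ball, so
$$a_1>R\rho,\qquad a_l>\rho\quad(l\ge2).\tag{5}$$
Also $(1-p)\prod_la_l\le\ln2$, because $\ell(-z)\ge z$. All such $a$ lie in a compact subset of $(0,\infty)^L$, so $V$ is attained at some $a^*$.

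We now build a network that attains $V$. In each hidden layer, give two neurons the names $+1$ and $-1$.

- In the first layer, neuron $j\in\{\pm1\}$ has preactivation $-2\rho+(a_1^*+2\rho)(1+ju/\eta)/2$, where $u=\eta s$. All other neurons have preactivation $-2\rho$.
- For $1<l<L$, column $j\in\{\pm1\}$ of $W_l$ has entry $a_l^*$ in row $j$ and $-\rho$ in every other row. The other columns are zero.
- The output weight of neuron $j\in\{\pm1\}$ is $ja_L^*$. The other output weights are zero.

On an input of class $s$, first-layer neuron $s$ has preactivation $a_1^*$ and all others have $-2\rho$. By induction over the layers, under any perturbation of norm at most $\rho$, only neuron $s$ can be active in each layer. Therefore $sf_{\theta+\Delta}(x)=F(a^*,t)$, where
$$t_1=(\Delta_1h_0)_s/R,\qquad t_l=(\Delta_l)_{ss}\quad(1<l<L),\qquad t_L=s(\Delta_L)_s.$$
Since $\|t\|\le\rho$, this network has $\psi_\theta\le V$.

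Now let $\theta$ be any minimizer. Then $\psi_\theta=V$ almost surely, and hence on all of $\mathcal X$ by continuity. Equality holds in $\psi_\theta(x)\ge\Psi(a(x))\ge V$, and $\ell$ is strictly monotone. So for every $x\in\mathcal X$,
$$\Psi(a(x))=V,\qquad\max_{\|\Delta\|\le\rho}sf_{\theta+\Delta}(x)=F^+(a(x)),\qquad\min_{\|\Delta\|\le\rho}sf_{\theta+\Delta}(x)>0.\tag{6}$$
In particular, the clean accuracy is $p$, and $a(x)$ satisfies (5).

**Step 2: on each cell, every layer has a fixed direction.** Fix $s$. Partition $\mathbb R^d$ into finitely many *cells* according to the signs ($+$, $0$ or $-$) of all hidden preactivations at $(v,\eta s)$. Fix a cell $Q$ of positive probability. On $Q$, each $h_l$ is an affine function of $v$ and is nowhere zero.

Let $Z_l=\operatorname{span}\{h_l(v):v\in Q\}$ for $1\le l<L$, and let $Z_L=\mathbb R$. We claim that every $Z_l$ has dimension one.

Suppose not, and let $k<L$ be the largest index with $\dim Z_k\ge2$. Then $e_{k+1}$ is constant on $Q$. Let $A$ be $W_{k+1}$ with the rows of inactive neurons set to zero, or $A=W_L$ if $k+1=L$. Since $AZ_k\subseteq Z_{k+1}$, there is $g\in Z_k$ with
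$$Ah=\langle g,h\rangle e_{k+1}\qquad\text{for all }h\in Z_k.$$

Because $\dim Z_k\ge2$, the points $v\in Q$ with $h_k(v)\in\mathbb Rg$ lie in a proper affine subspace. We can therefore choose $x\in\mathcal X$ of class $s$ with $v\in Q$ and $h_k\notin\mathbb Rg$. At this input $\langle g,e_k\rangle=a_{k+1}>0$, so $g$ is nonzero and not parallel to $e_k$. Hence there is a unit vector $n\in Z_k$ with $n\perp e_k$ and $c:=\langle g,n\rangle>0$.

Let $t$ maximize $F(a,\cdot)$ on the ball, where $a=a(x)$. By (5), all partial derivatives of $F(a,\cdot)$ are positive on the ball. The Lagrange condition then gives $t_k>0$. Take the perturbation of Lemma A.1 and replace its $k$-th block by
$$\Delta_k=t_k(e_k\cos\vartheta+n\sin\vartheta)\,e_{k-1}^\top .$$
Its norm does not change.

Put $r=t_k$ if $k>1$, and $r=Rt_1$ if $k=1$. The vector $n$ is supported on the active neurons of layer $k$. So for small $\vartheta$, that layer outputs
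$$P\big((a_k+r\cos\vartheta)e_k+r\sin\vartheta\,n\big)\in Z_k,$$
where $P>0$ is the product of the first $k-1$ factors of $F(a,t)$.

In layer $k+1$, neurons of sign $-$ remain negative for small $\vartheta$. Neurons of sign $0$ remain at zero, since their rows annihilate $Z_k$ and are not perturbed. That layer therefore outputs
$$P\big[(a_k+r\cos\vartheta)(a_{k+1}+t_{k+1})+cr\sin\vartheta\big]e_{k+1}.$$
The remaining layers multiply the bracket by a positive constant. At $\vartheta=0$, we have $sf_{\theta+\Delta}(x)=F^+(a)$, and the bracket has derivative $cr>0$. A small $\vartheta>0$ thus contradicts (6), which proves the claim.

**Step 3: live neurons ignore $v$.** By Step 2, the vectors $e_1,\dots,e_L$ are constant on $Q$. So are $a_2,\dots,a_L$, since $a_l$ is determined by $e_{l-1}$ for $l\ge2$.

Hold these values fixed and let $a_1$ range over $(R\rho,\infty)$. For each $t$ in the ball, $F$ is affine in $a_1$ with positive slope. Thus $F^-$ is concave, and $F^+$ is convex and strictly increasing. Since $\ell$ is strictly convex and decreasing, $\Psi$ is strictly convex in $a_1$. At most one value of $a_1$ therefore attains the minimum $V$.

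By (6), $h_1=a_1e_1$ is constant on the part of $Q$ that lies in the support. This set has positive probability, so it lies in no affine hyperplane. Every first-layer neuron that is active on $Q$ therefore has zero weights on $v$.

Each live neuron is active on some cell of positive probability, so the numerator of $W_R$ is zero. The denominator is nonzero, since otherwise both classes would have the same output. This proves (a).

**Step 4: the attack succeeds on minimizers of least norm.** The set of minimizers is closed and nonempty. Let $\theta$ be one of least norm, and let $j$ be a first-layer neuron that is not live. By continuity, its preactivation is nonpositive on $\mathcal X$. Write $w_j^{in}$ for its row of $W_1$ and $w_j^{out}$ for its column of $W_2$.

Replace $w_j^{in}$ by the pure bias $-R\rho$, and replace $w_j^{out}$ by zero. In the new network, neuron $j$ is inactive on $\mathcal X$ under every perturbation $\Delta$ of norm at most $\rho$. The perturbed output equals that of $\theta+\Delta'$, where $\Delta'$ is $\Delta$ with row $j$ of $\Delta_1$ set to zero. The new network is thus also a minimizer, and minimality of the norm gives
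$$\|w_j^{in}\|^2+\|w_j^{out}\|^2\le R^2\rho^2 .$$

Take $x\in\mathcal X$ of class $s$ and $x'\in\mathcal X$ of class $-s$. By Step 3, the live neurons have the same values at $x^\flat$ and $x'$. Any other neuron $j$ has value $0$ at $x'$, and value at most $2\eta\|w_j^{in}\|$ at $x^\flat$. So $\zeta=W_2(h_1(x^\flat)-h_1(x'))$ satisfies
$$\|\zeta\|\le\sum_{j\text{ not live}}2\eta\|w_j^{in}\|\,\|w_j^{out}\|\le\eta NR^2\rho^2\le R\rho^2 .$$

Perturb only the second layer, by $\Delta_2=\zeta h_1(x')^\top/\|h_1(x')\|^2$. By (5), its norm is at most $\rho$. It gives $f_{\theta+\Delta}(x')=f_\theta(x^\flat)$. Applying (6) at $x$ and at $x'$ yields
$$sf_\theta(x)>0>sf_\theta(x^\flat)\qquad\text{for all }x\in\mathcal X.\tag{7}$$

**Step 5: small weight decay.** Let $\theta^*$ be a minimizer of least norm. Every SAM solution $\theta_\lambda$ satisfies
$$\|\theta_\lambda\|\le\|\theta^*\|,\qquad\mathcal L^{SAM}_{\rho,1}(\theta_\lambda)\le V+\lambda\|\theta^*\|^2.$$
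Any sequence of solutions with $\lambda\to0$ therefore has a subsequence that converges to a minimizer of least norm. Since $\mathcal X$ is compact, (7) defines an open set of parameters. Hence (7) holds for all solutions once $\lambda$ is small enough. It implies $R_A(0)=p$ and $R_A(2\eta)=0$. ∎

### A.4 Proof for Theorem 4.4

For the slab task, let $\tau(v)=v+1/K$, with $\tau(1)=1/K$. For the cube task, let $\tau$ be the linear map that exchanges the two halves of $v$. In both cases, $(\tau(v),-s)$ has the same law as $(v,s)$. Put $x^\sharp=(\tau(v),\eta s)$. Then $(x^\sharp,-s)$ has the same law as $(x^\flat,s)$.

**Lemma A.3.** *Suppose there is a perturbation $\Delta$ of norm at most $\rho$, depending only on $\theta$ and the inputs of the batch, such that for each $i$,*
$$\Pr\big[f_{\theta+\Delta}(x_i)\notin\{f_\theta(x_i^\sharp),0\}\big]\le\kappa .$$
*Then (1) and (2) hold.*

*Proof.* Let
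$$q_1=\Pr[sf_\theta(x^\flat)>0]=\Pr[sf_\theta(x^\sharp)<0],\qquad q_2=\Pr[sf_\theta(x)<0].$$
For each $i$, we have $s_if_{\theta+\Delta}(x_i)\le0$ with probability at least $q_1-\kappa$. Apply (3), first with $\Delta$ and then with the zero perturbation, to get
$$\mathcal L^{SAM}_{\rho,m}-H\ge\Gamma\max\{q_1-\kappa,\ q_2\}.$$

Separating the cases $y=s$ and $y=-s$ gives $R_A(2\eta)\le pq_1+(1-p)q_2\le\max\{q_1,q_2\}$. This proves (1), since $\Gamma<1$. Using the attack $x^\flat$ in (3) gives $\mathcal L^{AT}_{2\eta}-H\ge\Gamma(1-q_1)$, which proves (2). ∎

**Case (a).** If $\mathcal L^{SAM}_{\rho,m}(\theta)\ge\ln2$, both inequalities are immediate, so assume otherwise. Set
$$r=\frac\rho{2\sqrt L},\qquad M=\frac{2m}{(1-p)\kappa},\qquad B=\frac{2M}{r^{L-1}}\ge1,\qquad\gamma=\frac\kappa8 .$$

Call $x$ *unstable* if $|f_{\theta+\Delta}(x)|\ge M$ for some $\|\Delta\|\le\rho$. Suppose the first input of a batch is unstable. With probability at least $1-p$, its label disagrees with that output, and the maximal batch loss is then at least $M/m$. Hence
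$$\Pr[x\text{ is unstable}]\le\frac{m\ln2}{(1-p)M}\le\frac\kappa2 .$$

For each $s$, the function $v\mapsto\|h_1(v,\eta s)\|$ is convex, being the norm of a vector of nonnegative convex functions. So
$$S_s=\{v\in[0,1]:\|h_1(v,\eta s)\|\le B\}$$
is a closed interval or is empty. Let $I_s$ consist of the points of $S_s$ at distance at least $\gamma$ from both endpoints. Let $J$ be the set of first-layer neurons that are active at $(v,\eta s)$ for some $s$ and some $v\in I_s$. Write $w_j$ for the weight of neuron $j$ on $v$.

Each $j\in J$ has activation at least $\gamma|w_j|$ at an endpoint of the corresponding $S_s$, namely the endpoint toward which its preactivation increases. There are at most four endpoints, and $\|h_1\|\le B$ at each. Therefore
$$\gamma^2\sum_{j\in J}w_j^2\le4B^2 .$$
Let $\Delta$ add $w_j/K$ to the bias of each $j\in J$. The assumption on $K$ reads $K\ge16B/(\kappa r)$, so
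$$\|\Delta\|\le\frac{2B}{\gamma K}\le r\le\frac\rho2 .$$

We verify the hypothesis of Lemma A.3 by considering three kinds of input.

1. *Both $v$ and $v+1/K$ lie in $I_s$.* For neurons in $J$, the perturbed preactivation at $x$ equals the original preactivation at $x^\sharp$. All other neurons are inactive at both points. Hence $f_{\theta+\Delta}(x)=f_\theta(x^\sharp)$.

2. *We have $v\notin S_s$, and $x$ is not unstable.* The first layer of $\theta+\Delta$ has output norm at least $B-\rho/2\ge B/2$. Suppose $f_{\theta+\Delta}(x)\ne0$. Apply Lemma A.1 to $\theta+\Delta$ with $t_1=0$ and $t_l=r\operatorname{sign}(a_l)$ for $l\ge2$. This further perturbation has norm at most $\rho/2$ and produces an output of magnitude at least $Br^{L-1}/2=M$. Then $x$ is unstable, a contradiction. Hence $f_{\theta+\Delta}(x)=0$.

3. *We have $v\in S_s$, but the first case fails.* Then $v$ lies in one of two intervals of total length at most $2\gamma+1/K$. Given $s$, an interval of length $b$ has probability at most $b+2/K$. So this case has probability at most $2\gamma+5/K\le\kappa/2$.

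The unstable inputs and the third case together have probability at most $\kappa$, so Lemma A.3 applies.

**Case (b).** Let $U$ be the block of $W_1$ that acts on $v$. Let $\Pi$ be the orthogonal projection onto the span of the robust feature vectors in the batch. Consider the perturbation
$$\Delta_U=U(\tau-I)\Pi .$$
For each $v$ in the batch, $(U+\Delta_U)v=U\tau v$. Thus $f_{\theta+\Delta}(x_i)=f_\theta(x_i^\sharp)$ for all $i$, whatever the rest of the network is.

The law of $v$ is invariant under sign changes of coordinates, under permutations within each half, and under $\tau$. So $\mathbb E\,\Pi=cI_{2d}$ for some scalar $c$, and taking traces gives $c\le m/(2d)$. It follows that
$$\mathbb E\|\Delta_U\|^2=c\,\|U(\tau-I)\|^2\le\frac{2m\|W_1\|^2}d .$$
By Markov's inequality, $\|\Delta_U\|>\rho$ with probability at most $\kappa$. Use the zero perturbation on that event and $\Delta_U$ otherwise. Lemma A.3 completes the proof. ∎

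### A.5 Proof for Theorem 4.5

(a) Let $\|\delta\|\le\rho\sqrt\lambda$, and let $\bar\delta=(\delta,0)$ be the resulting change in $h_0$. The perturbation $\Delta_1=W_1\bar\delta h_0^\top/\|h_0\|^2$ satisfies $f_{\theta+\Delta}(x)=f_\theta(x+\delta)$. Its norm is at most $\|W_1\|\,\|\delta\|\le\rho$.

(b) First note that $\eta\le\rho^2/\alpha\le1$. By the assumptions on $\lambda$ and $\eta$, the network of Lemma A.2 has $\lambda\|\theta^\dagger\|^2\le C\alpha$. Comparing $\theta$ with $\theta^\dagger$ gives, for a constant $C_1$ depending only on $p$,
$$\big(\mathcal L^{SAM}_{\rho,m}(\theta)-H\big)+\lambda\|\theta\|^2\le C_1\alpha.\tag{8}$$

Since $\mathcal L^{ST}\le\mathcal L^{SAM}_{\rho,m}$, inequality (4) gives $R_A(0)\ge p-C_1\alpha/\Gamma$.

Inequality (1) holds with $\kappa=\alpha$ on the slab task, and with $\kappa\le\lambda\|\theta\|^2$ on the cube task. In both cases, (8) gives $R_A(2\eta)\le(C_1+1)\alpha/\Gamma$.

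Finally, let $m=1$. If $C_1\alpha>1$, the last claim holds trivially for any $C\ge C_1$. Otherwise (8) gives $\lambda\|\theta\|^2\le1$. Part (a), together with (4) and (8), then gives $R_A(\rho\sqrt\lambda)\ge p-C_1\alpha/\Gamma$. ∎
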